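# A Universal Near-Worst-Case Coupling for Flows in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We continue the work of Chen, Ma, Orlin and Simchi-Levi (2020) on networks whose capacities have known marginals and unknown dependence. They construct the coupling that minimizes the expected max flow between one given pair of nodes. We ask whether the adversary needs to know the demands at all. For undirected $n$-node networks with finitely supported marginals, we prove that up to polylogarithmic factors it does not. There is a single coupling, constructible in expected polynomial time, with the following property for every set of multicommodity demands and every level $z$: if some coupling pushes the throughput below $z$ with probability $q$, then this one pushes it below $O(\log^5 n)\,z$ with probability $q/O(\log^8 n)$. The factors do not depend on the capacities or probabilities. As a consequence, we obtain a polylogarithmic bicriteria algorithm for prepositioning divisible capacity under a distributionally robust chance constraint. We also show that a logarithmic loss in probability is unavoidable, and that the loss can be $\Omega(\sqrt n)$ if the network is directed or if no loss in throughput is allowed.

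## 1 Multicommodity Flow with Random Edge Capacities

Let $G=(N,E)$ be a simple undirected graph with $n$ nodes and $m\ge1$ edges. A *demand matrix* $d$ assigns a number $d_{st}\ge0$ to each unordered pair of nodes. Write $\mathcal P_{st}$ for the set of $s$-$t$ paths. Given edge capacities $u$, the *throughput* $Z_d(u)$ is the value of the concurrent flow LP

$$
\begin{aligned}
\max\quad & v\\
\text{s.t.}\quad & \sum_{P\in\mathcal P_{st}}x_P=v\,d_{st} && \forall\, s,t\\
&\sum_{P\ni e}x_P\le u_e &&\forall\, e\in E\\
&x\ge0 .
\end{aligned}\tag{Throughput}
$$

For a nonempty set $\mathcal D$ of demand matrices, let $Z_{\mathcal D}(u):=\inf_{d\in\mathcal D}Z_d(u)$. One unit demand gives the $s$-$t$ max flow. The set of all unit demands gives the global min cut, and a polytope $\mathcal D$ models uncertain traffic.

The capacity $\tilde u_e\ge0$ of each edge is random. Its distribution $\mu_e$ has finite support and is given by rational data. Let $\Gamma$ be the set of couplings of these marginals. Our object of study is the worst-case risk

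$$
R(\mathcal D,z):=\max_{\theta\in\Gamma}\ \mathbb P_{\tilde u\sim\theta}\big[Z_{\mathcal D}(\tilde u)<z\big].\tag{*}
$$

The maximizer in (\*) changes with $\mathcal D$ and $z$. A planner who wants one failure model for stress testing needs a coupling that serves for all of them. For $\alpha,\beta\ge1$, call $\theta\in\Gamma$ *$(\alpha,\beta)$-universal* if

$$
\mathbb P_{\tilde u\sim\theta}\big[Z_{\mathcal D}(\tilde u)<\beta z\big]\ \ge\ R(\mathcal D,z)/\alpha\qquad\text{for all }\mathcal D\text{ and all }z>0 .
$$

The two standard couplings are far from universal. Join $s$ to $t$ by a chain of $k$ four-cycles glued at opposite corners, with unit capacities. On each side of each cycle, let one edge fail with probability $1/k$. An adversary who attacks one random cycle always disconnects $s$ from $t$. The independent and comonotone couplings do so with probability at most $1/k$, so both need $\alpha=\Omega(n)$ for every $\beta$. Our main result is that a good coupling nevertheless always exists.

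**Theorem 1.1.** *Every undirected network with finitely supported marginals has an $(\alpha,\beta)$-universal coupling $\theta^*$ with $\alpha=O(\log^8n)$ and $\beta=O(\log^5n)$. It can be constructed and sampled in expected polynomial time.*

The same coupling handles the other classical objective, total flow. Given weights $w_{st}\ge0$ and limits $b_{st}\in[0,\infty]$, let $Y_{w,b}(u)$ be the maximum of $\sum w_{st}d_{st}$ over matrices $d\le b$ that can be routed within $u$. For this objective we can also treat expected values, if the marginals are relaxed.

**Theorem 1.2.** *In the setting of Theorem 1.1, the following hold with $\beta'=O(\log^2n)$.*

*(a) For all $w,b$ and $z>0$,*
$$\mathbb P_{\theta^*}[Y_{w,b}<\beta' z]\ \ge\ \max_{\theta\in\Gamma}\mathbb P_\theta[Y_{w,b}<z]\,\big/\,O(\log^4n).$$

*(b) One can construct in expected polynomial time a distribution $\bar\theta$ such that $\mathbb P_{\bar\theta}[\tilde u_e<y]\le O(\log^3n)\,\mu_e([0,y))$ for all $e,y$, and $\mathbb E_{\bar\theta}Y_{w,b}\le\beta'\min_{\theta\in\Gamma}\mathbb E_\theta Y_{w,b}$ for all $w,b$.*

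Now suppose that reliable capacity $x_e\ge 0$ may be prepositioned on edge $e$ at unit cost $g_e>0$. Let $R_x$ denote the risk (\*) for the capacities $\tilde u+x$.

**Corollary 1.3.** *In the setting of Theorem 1.1, let $\mathcal D$ be a polytope given by rational inequalities, let $B>0$, and let $0<\varepsilon\le1/2$. Suppose some $x^*$ of cost at most $B$ has $R_{x^*}(\mathcal D,1)\le\varepsilon$. Then in expected polynomial time one can find $x$ of cost at most $B$ with $R_x(\mathcal D,1/(8\beta))\le2\alpha\varepsilon$.*

Neither loss can be dropped from Theorem 1.1, and the restriction to undirected networks is necessary.

**Theorem 1.4.** *For each of the following statements, there are infinitely many networks in which every $(\alpha,\beta)$-universal coupling satisfies it.*

*(a) Undirected networks: $\alpha=\Omega(\log n)$, whatever $\beta$ is.*

*(b) Undirected networks: $\alpha=\Omega(\sqrt n)$ if $\beta=1$.*

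*(c) Directed networks: $\alpha=\Omega(\sqrt n)$, whatever $\beta$ is.*

We have not optimized the exponents. We do not know whether a constant $\beta$ is compatible with a polylogarithmic $\alpha$.

Bounds from marginals in networks go back to Meilijson and Nadas (1979), Zemel (1982) and Weiss (1986). Chen et al. (2020) solve the expectation problem exactly for one source and sink, in directed networks. Problem (\*) is NP-hard already for parallel $s$-$t$ routes, where it concerns the tail of a sum; see the discussion in Padmanabhan et al. (2022). All of these works fit the coupling to a given objective. Agrawal et al. (2012) give conditions under which the independent coupling is nearly worst for all decisions, and Zhou et al. (2026) characterize when the comonotone coupling is a common worst case in two-stage selection. By the example above, neither coupling can serve here. We know of no earlier universal coupling for capacitated networks.

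Our coupling is built from independent common shocks, as in Marshall and Olkin (1967). Botev et al. (2016) study network reliability under such models when the shocks are given. Our shocks come from tree decompositions, whose sources we credit in Section 2.2. The main new step is Proposition 2.5, which bounds the risk under every coupling by the total probability of certain shocks.

## 2 Constructing the Universal Coupling of Marginals with Finite Support

Throughout, let
$$h:=\lceil\log_2n\rceil,\qquad \kappa:=\lceil\ln 4n\rceil,\qquad \gamma:=224\,h\kappa=O(\log^2n).$$

### 2.1 A Hierarchy

We begin with the parallel-arc transformation used by Chen et al. (2020). Let $u_e^1<\dots<u_e^{m_e}$ be the support of $\mu_e$, and put $u_e^0:=0$. Replace $e$ by parallel *links* $a=(e,k)$ with
$$c_a:=u_e^k-u_e^{k-1},\qquad p_a:=\mathbb P[\tilde u_e<u_e^k].$$
Discard links with $c_a=0$ and call the remaining set $A$. We assume $A\neq\emptyset$, since otherwise there is nothing to prove.

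Link $(e,k)$ *fails* when $\tilde u_e<u_e^k$, so the surviving links of $e$ have total capacity $\tilde u_e$. A set $F\subseteq A$ is *closed* if $(e,k)\in F$ implies $(e,k')\in F$ for all $k'>k$. Let $u^F$ be the vector of edge capacities left after deleting $F$. For $C\subseteq N$, let $\partial C$ denote the links (or edges) with exactly one end in $C$.

A *flow* is a finite weighted collection of walks on links. Its *load* on a link is the total weight crossing that link, with multiplicity. The *length* $p(Q)$ of a walk or link set $Q$ is the sum of $p_a$ over its links. Under any coupling, $Q$ contains a failed link with probability at most $p(Q)$.

For $\delta>0$, a *$\delta$-hierarchy* $T$ consists of the following.

- A rooted tree of depth at most $h$ whose vertices, called *clusters*, are subsets of $N$. The root is $N$, the children of a cluster partition it, and the leaves are singletons. Each cluster $C$ has a *center* $r(C)\in C$.
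- A closed set $F_T\subseteq A$. We put $c_T(C):=\sum_{a\in\partial C\setminus F_T}c_a$.
- For each cluster with $c_T(C)>0$, a simple path $P_C$ from $r(C)$ to the center of its parent, with $p(P_C)\le3\delta$.

Define $L_T(a):=\sum_{C:\,a\in P_C}c_T(C)$.

We identify a non-root cluster with the tree edge above it. The tree path from $s$ to $t$ then consists of the clusters that contain exactly one of $s,t$, and there are at most $2h$ of them. If all have $c_T(C)>0$, their paths $P_C$ concatenate to an $s$-$t$ walk $T(s,t)$ of length at most $6h\delta$.

**Lemma 2.1.** *Suppose a flow avoids $F_T$ and has load at most $Kc_a$ on every link $a$. Then each of its $s$-$t$ walks can be replaced by $T(s,t)$, and the new flow has load at most $KL_T$.*

*Proof.* A walk whose ends are separated by $C$ uses a link of $\partial C\setminus F_T$. Hence $P_C$ exists, and the total weight of such walks is at most $Kc_T(C)$. ∎

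### 2.2 A Distribution over Hierarchies

This subsection is a variant of the hop-constrained tree embeddings and routers of Haeupler, Hershkowitz and Zuzic (2021) and Ghaffari, Haeupler and Zuzic (2021), which were sharpened by Filtser (2021) and Filtser and Zuzic (2026). We take the mixed metric from the first of these papers, exponential radii from Bartal (1996), the removal of balls far from a center from Chechik and Zhang (2020), and the passage from prices to loads from Räcke (2008). We give full proofs because we need closed sets of deleted links and logarithmic depth for arbitrary data.

Fix a rational $\delta>0$. Put $\hat p_a:=p_a/\delta$ if $p_a\ge\delta/n$, and $\hat p_a:=0$ otherwise.

**Lemma 2.2.** *Given rational prices $\ell_a>0$, one can sample in expected polynomial time a $\delta$-hierarchy $T$ with*
$$\mathbb E\sum_a\ell_aL_T(a)\le32h\kappa\sum_a\ell_ac_a,\qquad \mathbb P[a\in F_T]\le2h\kappa\,\hat p_a\quad\forall a\in A.$$

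*Proof.* Take consecutive powers of two, from one below $\min_a\ell_a$ to one above $\sum_a\ell_a$, together with $\infty$. Call these the *levels*, and write $\Delta^+$ for the level after $\Delta$. Let $\mathrm{dist}_\Delta$ be the shortest-path distance in the whole network with link weights $\hat p_a+\ell_a/\Delta$. It is nonincreasing in $\Delta$.

**Construction.** Starting from $N$, split each cluster $C$ with $|C|\ge2$ as follows. Call $\Delta$ *crowded* if some node of $C$ has more than half of $C$ within $\mathrm{dist}_\Delta$-distance 1. The lowest level is not crowded, and every level above a crowded one is crowded. Let $\Delta_0$ be the highest uncrowded level. If $\Delta_0<\infty$, let $r(C)$ be a node witnessing that $\Delta_0^+$ is crowded. Otherwise choose $r(C)\in C$ arbitrarily.

For $v\in C$, let $\Delta(v)$ be the highest level $\Delta>\Delta_0$ with $\mathrm{dist}_\Delta(v,r(C))>2$, or $\Delta_0$ if there is none. While $C$ has unassigned nodes, do the following.

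1. Pick an unassigned $v$ with the largest $\Delta(v)=:\Delta$. Draw an exponential radius $\xi$ of rate $\kappa$. If $\xi>1$, abandon the entire run and start again.
2. Let the unassigned nodes $x\in C$ with $\mathrm{dist}_\Delta(v,x)\le\xi$ form a child $S$ of $C$. Call $\Delta$ the level of $S$.
3. For each link $a$ from some $x\in S$ to a node of $C$ that is still unassigned, put $a$ into $F_T$ if $\xi-\mathrm{dist}_\Delta(v,x)<\hat p_a$.

The set $F_T$ is closed because $\hat p_{(e,k)}$ is nondecreasing in $k$. We record three facts about a child $S$ of $C$ with level $\Delta$.

(i) *$|S|\le|C|/2$, so the depth is at most $h$.* If $\Delta=\Delta_0$, this holds because $\Delta_0$ is uncrowded. Otherwise $S$ is disjoint from the unit $\mathrm{dist}_\Delta$-ball around $r(C)$, which contains more than half of $C$.

(ii) *If $\Delta<\infty$, there is a path $P_S$ with $p(P_S)\le3\delta$ and $\ell(P_S)\le4\Delta$.* Every $x\in S$ has $\Delta(x)\le\Delta$, so $\mathrm{dist}_{\Delta^+}(r(S),r(C))\le2$. Take a simple shortest path. Its $\hat p$-weight is at most 2, and its links with $\hat p_a=0$ have total length below $\delta$. Its price is at most $4\Delta$ if $\Delta^+=2\Delta$, and at most $\sum_a\ell_a\le\Delta$ if $\Delta^+=\infty$.

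(iii) *The children of $S$ have levels below $\Delta$.* The set $S$ lies within $\mathrm{dist}_\Delta$-distance 1 of $v\in S$. So $\Delta$ is crowded for $S$, and all distances within $S$ are at most 2 at every level from $\Delta$ upward.

Let $\Delta_a$ be the level of the first ball to separate the ends of $a$. By the triangle inequality, the overshoot $\xi-\mathrm{dist}_{\Delta_a}(v,x)$ in step 3 is less than $\hat p_a+\ell_a/\Delta_a$. Thus $a\notin F_T$ forces $\Delta_a<\infty$.

The clusters $C$ with $a\in\partial C$ form two chains. Both start at level at most $\Delta_a$, by the order in step 1. By (iii), their levels sum to at most $4\Delta_a$. So (ii) provides every path that a hierarchy requires, and
$$\sum_a\ell_aL_T(a)=\sum_{C:\,c_T(C)>0}c_T(C)\,\ell(P_C)\le16\sum_{a\notin F_T}c_a\Delta_a.\tag{1}$$

**Probabilities.** Consider one run, a link $a$, and a cluster containing both ends of $a$. Look at the first ball in that cluster to capture an end of $a$. Given the past and given the capture, the overshoot beyond the nearer end is exponential of rate $\kappa$, so its density is at most $\kappa$. This ball therefore puts $a$ into $F_T$ with probability at most $\kappa\hat p_a$. It separates the ends without doing so only if the overshoot lies in $[\hat p_a,\hat p_a+\ell_a/\Delta)$, which has probability at most $\kappa\ell_a/\Delta$.

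At most $h$ clusters contain both ends. Counting abandoned runs as zero, we obtain
$$\mathbb P[a\in F_T]\le h\kappa\hat p_a,\qquad \mathbb E\big[\Delta_a\,;\ a\notin F_T\big]\le h\kappa\ell_a .$$
A run draws at most $2n$ radii, so it is abandoned with probability at most $2ne^{-\kappa}\le1/2$. Conditioning on completion at most doubles both bounds, and (1) gives the claim. There are polynomially many levels, and the radii are only compared with rationals, so the expected time is polynomial. ∎

**Lemma 2.3.** *One can construct in expected polynomial time a distribution $\mathcal T_\delta$ on polynomially many $\delta$-hierarchies such that, for every link $a$,*
$$\mathbb E\,L_T(a)\le\gamma c_a,\qquad\mathbb P[a\in F_T]\le\gamma\hat p_a .$$

*Proof.* We use a standard packing argument (cf. Young (2001)). Associate with $T$ a vector $v(T)$ with coordinates $L_T(a)/(32h\kappa c_a)$ for all $a$, and $\mathbb 1_{a\in F_T}/(2h\kappa\hat p_a)$ for all $a$ with $\hat p_a>0$. Links with $\hat p_a=0$ never enter $F_T$ in Lemma 2.2. Let $M$ be the number of coordinates.

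Given positive coordinate weights $\omega$, apply Lemma 2.2 with $\ell_a$ equal to the weight of the load coordinate of $a$ divided by $c_a$. Then $\mathbb E[\omega\cdot v(T)]\le\sum_i\omega_i$. After at most two samples in expectation, we find $T$ with $\omega\cdot v(T)\le2\sum_i\omega_i$.

Start with $y=0\in\mathbb R^M$ and $\tau=0$. Repeatedly find such a $T$ for $\omega_i=2^{\lfloor y_i\rfloor}$, set $\eta=1/\max(1,\|v(T)\|_\infty)$, and add $\eta v(T)$ to $y$ and $\eta$ to $\tau$. Stop once $\tau\ge\lceil\log_22M\rceil$.

Since $2^t\le1+t$ on $[0,1]$, each step multiplies $\sum_i2^{y_i}$ by at most $1+4\eta$. At the end, $y_i\le\log_2M+4\tau\log_2e\le7\tau$ for all $i$. Each step raises $\tau$ or some $y_i$ by 1, so there are $O(M\log 2M)$ steps. Give each chosen hierarchy probability $\eta/\tau$. Then every coordinate has mean at most 7, as required. ∎

### 2.3 A Shock Model

Let $\mathcal S:=\{1,\frac12,\frac14,\dots,\delta_{\min}\}$, stopping at the first value for which $6h\delta_{\min}$ is below every positive $p_a$. We call its elements *scales*; there are polynomially many. Put
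$$\Lambda:=3h(2+h\gamma)=O(\log^4n).$$
For each $\delta\in\mathcal S$ and each $T$ in the support of $\mathcal T_\delta$, create the following *shocks*.

- For each non-root cluster $C$, a *cluster shock* deletes $\partial C\cap F_T$. It occurs with probability $\delta\,\mathcal T_\delta(T)/\Lambda$.
- A *global shock* deletes $F_T$. It occurs with probability $h\delta\,\mathcal T_\delta(T)/\Lambda$.

All shocks are independent. Let $\Phi$ be the set of deleted links, which is closed. A link lies in $\partial C$ for at most $2h$ clusters of a hierarchy, and $\hat p_a=0$ when $\delta>np_a$. Hence
$$\mathbb P[a\in\Phi]\le\frac{3h}\Lambda\sum_{\delta\in\mathcal S}\delta\,\mathbb P_{\mathcal T_\delta}[a\in F_T]\le\frac{3h}\Lambda\Big(\sum_{\delta\le p_a}\delta+\sum_{p_a<\delta\le np_a}\gamma p_a\Big)\le p_a .$$

Because $\Phi$ is closed, this says that $u_e^\Phi$ stochastically dominates $\mu_e$. We now lower each coordinate to obtain the exact marginal. Let $J_e$ be the distribution function of $u_e^\Phi$, which is computable by independence. Draw $U_e$ uniformly from $(J_e(u_e^\Phi-),J_e(u_e^\Phi)]$, and let $\tilde u_e$ be the $U_e$-quantile of $\mu_e$. Then $\tilde u_e\sim\mu_e$ and $\tilde u_e\le u_e^\Phi$.

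We define $\theta^*\in\Gamma$ as the law of $\tilde u$. Its construction and sampling take expected polynomial time. If a set of shocks has probabilities summing to $\pi$, then at least one of them occurs with probability at least
$$1-e^{-\pi}\ge\tfrac12\min(1,\pi).\tag{2}$$

**Remark 2.4.** The coupling of Chen et al. (2020) draws one cut from a nested chain and makes its capacities low. Here laminar families replace the chain, and their cuts are attacked independently. A shock lets many links of one cut fail together, while independence lets small risks in different places add up. The example in Section 1 needs both effects. △

### 2.4 Connecting Shocks and Routings: Bounding Every Other Coupling

Set $\beta:=16(2h+4)\gamma^2=O(\log^5n)$ and fix $\mathcal D$. Let
$$f(C):=\sup_{d\in\mathcal D}\ \sum_{s\in C,\,t\notin C}d_{st}.$$
Call a non-root cluster $C$ of $T$ *overloaded* if $c_T(C)<\beta f(C)$. Let $k(T)$ be the number of overloaded clusters, and put
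$$H:=\sum_{\delta\in\mathcal S}\delta\,\mathbb E_{T\sim\mathcal T_\delta}\,k(T).$$
The shock of an overloaded cluster leaves $\partial C$ with capacity below $\beta f(C)$, and so forces $Z_{\mathcal D}<\beta$. By (2),
$$\mathbb P_{\theta^*}[Z_{\mathcal D}<\beta]\ge\tfrac12\min(1,H/\Lambda).\tag{3}$$
The next proposition shows that the same quantity $H$ limits what any adversary can do.

**Proposition 2.5.** $R(\mathcal D,1)\le5200\,\gamma h^2H$.

*Proof.* The plan is to build random link sets of total expected length $O(\gamma h^2H)$. Any coupling usually misses them. When it does, we route every $d\in\mathcal D$ using these sets and some very reliable links. We may assume $H<1/4$.

**Step 1: the relevant scales.** Let $\delta^+$ be the smallest scale that is at least $4H$. Let $\delta^-$ be the largest scale that is at most $H/m$, or $\delta_{\min}$ if there is none. List the scales between them as $\delta^-=\delta_1<\dots<\delta_I=\delta^+$. Either $I=1$, or $\delta^+<8H$ and $\delta^->H/(2m)$. In both cases $I\le2h+4$.

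Draw independent $T_i\sim\mathcal T_{\delta_i}$, and write $\mathbf T=(T_1,\dots,T_I)$. Then
$$\mathbb P[k(T_I)>0]\le H/\delta_I\le1/4.\tag{4}$$

**Step 2: the random link sets.** Let $X_i$ consist of the centers of the overloaded clusters of $T_i$ and of their parents. Thus $|X_i|\le2k(T_i)$. For $i<I$, draw a further independent hierarchy
$$T_i'\sim\mathcal T_{\delta_i'},\qquad\delta_i':=36\gamma h\delta_i .$$
Let $W_i$ be the union of the paths $P_C$ of $T_i'$ over the clusters $C$ that meet $X_i\cup X_{i+1}$. Each node lies in at most $h$ non-root clusters, so $p(W_i)\le3h\delta_i'|X_i\cup X_{i+1}|$. Therefore
$$\sum_{i<I}\mathbb E\,p(W_i)\le216\gamma h^2\sum_{i<I}\delta_i\,\mathbb E\big[k(T_i)+k(T_{i+1})\big]\le324\gamma h^2H.\tag{5}$$

For a fixed set $F\subseteq A$, let $\varphi(F):=\sum_{i<I}\mathbb P[W_i\cap F\ne\emptyset]$. Call $F$ *benign* if $\varphi(F)\le1/16$ and $F$ contains no link with $p_a\le3\delta_1$.

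Take any $\theta\in\Gamma$, and let $\tilde F$ be its set of failed links, drawn independently of the hierarchies. The union bound and (5) give $\mathbb E\,\varphi(\tilde F)\le324\gamma h^2H$.

Next consider the links with $p_a\le3\delta_1$. If $\delta_1=\delta_{\min}$, they never fail. Otherwise, since the failure events on one edge are nested, one of them fails with probability at most $3m\delta_1\le3H$. By Markov's inequality,
$$\mathbb P[\tilde F\text{ is not benign}]\le5184\gamma h^2H+3H\le5200\gamma h^2H .$$
It remains to show that, for a benign $F$, every $d\in\mathcal D$ can be routed within $u^F$. Fix such $F$ and $d$.

**Step 3: routing up to the overloaded clusters.** Let $\mathcal G$ be the event, determined by $\mathbf T$, that $k(T_I)=0$ and
$$\mathbb P[W_i\cap F\ne\emptyset\mid\mathbf T]\le1/4\qquad\forall i<I.$$
By (4) and Markov's inequality, $\mathbb P[\mathcal G]\ge1-\frac14-4\varphi(F)\ge\frac12$. Fix an outcome $\mathbf T\in\mathcal G$.

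Take a pair $s,t$ with $d_{st}>0$ and an index $i$. Any cluster on the tree path in $T_i$ that is not overloaded has $c_{T_i}(C)\ge\beta d_{st}>0$, so its path $P_C$ exists. Define the *$i$-pieces* of the pair as follows.

- If the tree path has no overloaded cluster, there is one piece, namely $T_i(s,t)$.
- Otherwise there are two pieces. The first follows the paths $P_C$ along the tree path from $s$ and stops just before the first overloaded cluster, at a node $s_i\in X_i$. The second does the same from $t$ and stops at a node $t_i\in X_i$.

The $i$-pieces of one pair have total length at most $6h\delta_i$. Give each piece weight $d_{st}$. A path $P_C$ is used only if $C$ is not overloaded, and then at most once by each pair that $C$ separates. It therefore carries weight at most $f(C)\le c_{T_i}(C)/\beta$. Hence
$$\text{the }i\text{-pieces of all pairs have total load at most }L_{T_i}/\beta.\tag{6}$$

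Let $j$ be the first index at which the pair has a single piece. It exists because $k(T_I)=0$. We combine the pieces into *legs*, each of weight $d_{st}$.

- The legs of type 0 are the 1-pieces.
- For $1\le i<j-1$, there are two legs of type $i$, namely $s_i\to s\to s_{i+1}$ and $t_{i+1}\to t\to t_i$.
- If $j\ge2$, there is one leg of type $j-1$, namely $s_{j-1}\to s\to t\to t_{j-1}$.

Each arrow is an $i$-piece or an $(i+1)$-piece, where $i$ is the type. If $j=1$, the single leg joins $s$ to $t$. Otherwise the legs concatenate to a walk through $s,s_1,\dots,s_{j-1},t_{j-1},\dots,t_1,t$. In either case they route the demand $d_{st}$.

A leg of type 0 uses only links with $p_a\le3\delta_1$, so it avoids $F$. A leg of type $i\ge1$ has both ends in $X_i\cup X_{i+1}$ and has length at most $6h\delta_i+6h\delta_{i+1}=18h\delta_i$. The legs of type $i$ together use each $i$-piece and each $(i+1)$-piece at most once.

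Now average this routing over $\mathbf T$, conditioned on $\mathcal G$. By (6) and Lemma 2.3, the legs of any one type have load at most $4\gamma c_a/\beta$ on each link $a$.

**Step 4: avoiding $F$.** Let $Q$ be a leg of type $i\ge1$ that arose from the outcome $\mathbf T\in\mathcal G$, and let $x,y$ be its ends. By Lemma 2.3, it meets $F_{T_i'}$ with probability at most $\gamma p(Q)/\delta_i'\le1/2$. So, given $\mathbf T$, the event
$$Q\cap F_{T_i'}=\emptyset\quad\text{and}\quad W_i\cap F=\emptyset$$
has probability at least $1/4$. On this event the walk $T_i'(x,y)$ exists and lies in $W_i$, so it avoids $F$. Replace $Q$ by the average of $T_i'(x,y)$ conditioned on this event. After all replacements, the flow routes $d$ and avoids $F$.

To bound its load, fix a type $i\ge1$ and a hierarchy $T'$. A leg sends at most the fraction $4\mathcal T_{\delta_i'}(T')$ of its weight to $T'$, and sends none unless it avoids $F_{T'}$. By Lemma 2.1, the replaced legs of type $i$ put load at most
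$$\sum_{T'}4\,\mathcal T_{\delta_i'}(T')\cdot\frac{4\gamma}\beta\,L_{T'}(a)\le\frac{16\gamma^2}\beta\,c_a$$
on link $a$. The legs of type 0 obey the same bound. There are $I\le2h+4$ types, so the total load is at most $c_a$. Thus $d$ is routable within $u^F$. ∎

**Remark 2.6.** Passing the unrouted demand from each scale to the next would multiply the congestion bound at every scale. Step 3 restarts from the original endpoints at every scale, so the loads only add. △

*Proof of Theorem 1.1.* Replacing $\mathcal D$ by $z\mathcal D$, we may take $z=1$; the coupling $\theta^*$ depends on neither. Put $\alpha:=10400\,\gamma h^2\Lambda=O(\log^8n)$. Proposition 2.5 and (3) give
$$R(\mathcal D,1)\le\tfrac\alpha2\min(1,H/\Lambda)\le\alpha\,\mathbb P_{\theta^*}[Z_{\mathcal D}<\beta].\qquad∎\tag{7}$$

The right side of (7) is at most $\alpha R(\mathcal D,\beta)$. The middle term is therefore a bicriteria estimate of (\*), and computing it requires only polynomially many evaluations of $f$.

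### 2.5 Total Flow

*Proof of Theorem 1.2.* Write $Y=Y_{w,b}$ and put $\beta':=4\gamma$. Let $V(\delta)$ be the largest value of a flow that respects the limits $b$ and the link capacities $c$ and uses only walks of length at most $6h\delta$.

For each $T$, take an optimal flow for $u^{F_T}$ and apply Lemma 2.1. Averaging over $\mathcal T_\delta$ and dividing by $\gamma$ gives a flow that is feasible for $V(\delta)$. Hence
$$\mathbb E_{T\sim\mathcal T_\delta}\,Y(u^{F_T})\le\gamma V(\delta).\tag{8}$$
Under any $\theta\in\Gamma$, each walk of an optimal flow for $V(\delta)$ is lost with probability at most $6h\delta$. Hence
$$\mathbb E_\theta Y\ge(1-6h\delta)V(\delta),\qquad\mathbb P_\theta[Y<V(\delta)/2]\le12h\delta.\tag{9}$$

(a) Walks of length at most $6h\delta_{\min}$ never fail, so there is nothing to prove if $V(\delta_{\min})\ge2z$. Otherwise let $\delta$ be the largest scale with $V(\delta)<2z$. Then $\mathbb P_\theta[Y<z]\le24h\delta$ for every $\theta\in\Gamma$. This follows from (9) at $2\delta$ when $\delta<1$, and is trivial when $\delta=1$.

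By (8), the hierarchies with $Y(u^{F_T})<4\gamma z$ have $\mathcal T_\delta$-probability at least $1/2$. By (2), one of their global shocks occurs with probability at least $h\delta/(4\Lambda)$. This proves (a) with the factor $96\Lambda$.

(b) Take $\delta=1/(12h)$, and let $\bar\theta$ be the law of $u^{F_T}$ for $T\sim\mathcal T_\delta$. The set $F_T$ is closed and contains $a$ with probability at most $12h\gamma p_a$, which gives the marginal bound. By (8) and (9), $\mathbb E_{\bar\theta}Y\le2\gamma\,\mathbb E_\theta Y$ for every $\theta\in\Gamma$. ∎

## 3 Prepositioning Capacity

The universal coupling depends on the design $x$. Its shocks either certify $x$ or yield a cutting plane.

*Proof of Corollary 1.3.* Call $x'\ge0$ *safe* if $R_{x'}(\mathcal D,1)\le\varepsilon$. Given a candidate $x\ge0$, carry out Section 2.3 for the marginals of $\tilde u+x$. Let $\Sigma$ be the set of cluster shocks with $c_T(C)<f(C)/4$, where $f(C)$ is computed by linear programming. Write $C_\sigma$ and $\pi_\sigma$ for the cluster and probability of $\sigma\in\Sigma$, and let $\pi:=\sum_{\sigma\in\Sigma}\pi_\sigma$.

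These shocks belong to exactly the overloaded clusters for $\mathcal D/(4\beta)$. If $\pi<4\varepsilon$, then (7) gives $R_x(\mathcal D,1/(4\beta))\le2\alpha\varepsilon$, and we *accept* $x$.

Suppose instead that $\pi\ge4\varepsilon$, and let $x'$ be safe. Subtracting $x$ from the constructed coupling gives a member of $\Gamma$. Under it, any shock $\sigma\in\Sigma$ with $x'(\partial C_\sigma)\le f(C_\sigma)/2$ forces $Z_{\mathcal D}(\tilde u+x')<1$. The probabilities of these shocks therefore sum to at most $-\ln(1-\varepsilon)\le2\varepsilon\le\pi/2$. So every safe $x'$ satisfies
$$\sum_{\sigma\in\Sigma}\pi_\sigma\,\frac{x'(\partial C_\sigma)}{f(C_\sigma)}\ge\frac\pi4 .$$
The candidate $x$ violates this inequality. Indeed, links with $p_a=0$ never lie in $F_T$, so $x(\partial C)\le c_T(C)<f(C)/4$ for every shock in $\Sigma$.

Run the central-cut ellipsoid method (Grötschel, Lovász and Schrijver (1988)) on $\{x\ge0:g\cdot x\le2B\}$ with these cuts, in the coordinates $g_ex_e/B$. The box $x^*+\prod_e[0,B/(mg_e)]$ lies in this region, consists of safe points, and has volume $m^{-m}$ in these coordinates. It is never cut, so some $x$ of cost at most $2B$ is accepted within polynomially many iterations.

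Return $x/2$. It costs at most $B$, and $Z_{\mathcal D}(\tilde u+x/2)\ge Z_{\mathcal D}(\tilde u+x)/2$. ∎

## 4 Limits of Universal Couplings

*Proof of Theorem 1.4.* In all three examples, a working edge has capacity 1 and a failed edge has capacity 0.

(a) There are $\eta>0$ and arbitrarily large 3-regular graphs with $|\partial S|\ge\eta|S|$ whenever $|S|\le n/2$ (see Hoory, Linial and Wigderson (2006)). Let $r:=\lfloor\log_2(n/3)\rfloor$, and let each edge fail with probability $1/r$. At least $n^2/2$ ordered pairs are $r$ or more hops apart. Such a pair is separated by $r$ disjoint breadth-first cuts. Failing a uniformly random one of them, and the edges outside these cuts independently, is a coupling that always disconnects the pair.

Deleting an edge set $F$ leaves at most $2|F|/\eta$ nodes outside the largest component. It therefore disconnects at most $4n|F|/\eta$ ordered pairs. Every coupling has $\mathbb E|F|=3n/(2r)$, so it disconnects some distant pair with probability at most $12/(\eta r)$. The unit demand for that pair, with $z=1/\beta$, gives $\alpha\ge\eta r/12$.

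(b), (c) Let $q$ be prime. The plane $\mathbb F_q^2$ has $q+1$ directions, each consisting of $q$ disjoint lines of $q$ points. Create a source $s$, a node for each point, and a node for each line, so that $n=2q^2+q+1$. Join $s$ to each point by an edge that fails with probability $1/q$. Join each point to each line through it by an edge that never fails.

Call a line *dead* if the edges from $s$ to all its points fail. For any one direction, killing a uniformly random line in that direction is a valid coupling. On the other hand, $k$ lines in distinct directions cover at least $kq-\binom k2\ge kq/2$ points, and the expected number of failed edges is $q$. So under any coupling, at most two directions contain a dead line in expectation. Some direction therefore contains one with probability at most $2/(q+1)$.

For (c), orient the edges from $s$ to points and from points to lines. Given a direction, demand one unit from $s$ to each of its lines. The throughput is 0 if one of these lines is dead, and at least 1 otherwise. Taking $z=1/\beta$ gives $\alpha\ge(q+1)/2$.

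For (b), keep the edges undirected. To the same demands, add one unit between the ends of each point-line edge whose line is not in the given direction. If no line in that direction is dead, all demands can be routed. If such a line is dead, the set formed by it and its points has cut capacity $q^2$ and separates demand $q^2+1$, so the throughput is below 1. Taking $z=1$ and $\beta=1$ again gives $\alpha\ge(q+1)/2$. ∎
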